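# Minimax estimation of the Wigner function of a pure state from noisy homodyne data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butucea, Guţă and Artiles studied noisy quantum homodyne tomography over a ball of Wigner functions whose Fourier transforms are square integrable with weight $\exp(2\beta|w|^r)$, $0<r\le2$. Their least favorable states have infinite rank. We show how far their pointwise minimax risk can be improved when the state is known to be pure. The detection efficiency $\eta\in(0,1)$ and the parameters of the ball are known, and the vacuum is assumed to lie strictly inside the ball.

For $r<1$ the risk drops by a factor of order $(\log n)^{1-r/2}$, and we find the exact constant. For $r=1$ it drops by $(\log n)^{1/2+2\beta^2/\pi+o(1)}$. For $1<r<2$ the logarithm of the gain has exact order $(\log n)^{r-1}$. For $r=2$, where pure states exist only if $\beta<1/4$, the gain is a power of $n$. In that case we bound the exponent of the risk from both sides and show that it tends to $1$ as $\beta\uparrow1/4$.

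## 1. Introduction

In quantum homodyne tomography one observes one-dimensional projections of the Wigner function of a light beam, in random directions. Photon losses add Gaussian noise to each observation. Butucea, Guţă and Artiles [5] solved the pointwise estimation problem over a class $\mathcal A(\beta,r,L)$ of very smooth Wigner functions. For $0<r<2$ they proved that the minimax mean squared error is asymptotic to

$$
\varphi_n^2=\frac{L\,T^{2-r}}{4\pi\beta r}\,e^{-2\beta T^r},\qquad\text{where}\quad 2\beta T^r+2\gamma T^2=\log n,\quad \gamma=\frac{1-\eta}{4\eta}.\tag{1}
$$

For $r=2$ they obtained the rate $n^{-\beta/(\beta+\gamma)}$ within a logarithmic factor. Their estimator recovers the frequencies below $T$ and discards the others. Their lower bound adapts a deconvolution argument of [6] and uses a pair of diagonal density matrices of infinite rank.

The three states simulated in [5], two number states and a Schrödinger cat, are pure. We ask what the minimax risk becomes if the smoothness class is kept as it is and the state is known to be pure.

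Related work includes the noiseless problem [9], quadratic risk bounds for rapidly decaying density matrices [2], and sup-norm bounds and adaptation over $\mathcal A(\beta,r,L)$ [12]. These results do not use purity. The closest work on pure states is by Naulet and Barat [13]. They prove posterior contraction rates over a related class with $r<1$ and leave the lower bound open. To our knowledge, no rate faster than that of [5], and no matching lower bound, was known for the pure states of $\mathcal A(\beta,r,L)$.

Purity helps in two ways. First, the difference of two pure states has rank two, so its Wigner function is bounded pointwise by a multiple of its $\mathbb L_2$ norm. This removes the factor $T^{2-r}$ from (1). Second, a pure state with a smooth Wigner function is localized in phase space. When $r\ge1$ the localization makes the Fourier transform analytic, and frequencies beyond $T$ can be recovered. For $r=1$ the recoverable band grows by $(2\beta/\pi+o(1))\log T$. Our lower bounds show that for $r\le 1$ these two effects give the whole gain, up to a factor $(\log n)^{o(1)}$ when $r=1$.

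Several ingredients have precedents. The link between smoothness and localization underlies uncertainty principles for ambiguity functions [4]. Quantitative analytic continuation is studied in [3, 14]. Interference of two copies of a state is used in [8] to compute a moment of its characteristic function. Opposite superpositions of two distant Gaussians are the standard source of instability in phase retrieval [1]. For sharp bounds we must replace those Gaussians by wave packets that are close to the vacuum but have much lighter momentum tails.

Section 2 gives the background and two properties of pure states. Section 3 describes the estimator and states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2. Background on pure states

### 2.1. Wigner functions and noisy observations

We use the conventions of [5]; see also [11]. The Wigner function $W_A$ of a trace class operator $A$ on $\mathbb L_2(\mathbb R)$ has Fourier transform $\widetilde W_A(u,v)=\operatorname{Tr}(Ae^{iu\mathbf Q+iv\mathbf P})$. For $A=|f\rangle\langle g|$ we write

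$$
\widetilde W_{f,g}(u,v)=\int f(x+\tfrac v2)\overline{g(x-\tfrac v2)}e^{iux}dx,\qquad
W_{f,g}(q,p)=\frac1\pi\int f(q+x)\overline{g(q-x)}e^{-2ipx}dx.\tag{2}
$$

The Hilbert–Schmidt and trace norms satisfy

$$
\|A\|_2^2=\frac1{2\pi}\int|\widetilde W_A|^2,\qquad \|W_A\|_\infty\le\frac1\pi\|A\|_1.\tag{3}
$$

A pure state is $\rho_\psi=|\psi\rangle\langle\psi|$ with $\|\psi\|=1$, and we put $W_\psi=W_{\psi,\psi}$. Let $h_N$ be the Hermite functions, so that $h_0$ is the vacuum. The quadrature in direction $e_\phi=(\cos\phi,\sin\phi)$ has density $p_\psi(x|\phi)=|U_\phi\psi(x)|^2$, where $U_\phi h_N=e^{-iN\phi}h_N$. Its characteristic function is $t\mapsto\widetilde W_\psi(te_\phi)$. The unitary $U_\phi$ rotates $\widetilde W_\psi$.

We observe $n$ independent copies of $(Z,\Phi)$. Here $\Phi$ is uniform on $[0,\pi]$ and
$$Z=X+\sqrt{2\gamma}\,\xi,$$
where $X$ has conditional density $p_\psi(\cdot|\Phi)$ and $\xi$ is an independent standard Gaussian variable. Thus $Z$ is the variable $Y/\sqrt\eta$ of [5]. The efficiency $0<\eta<1$ is known.

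The class $\mathcal A(\beta,r,L)$ consists of the states with $\|\rho\|_{\beta,r}^2\le L$, where
$$
\|A\|_{\beta,r}^2=\frac1{4\pi^2}\int|\widetilde W_A(w)|^2e^{2\beta|w|^r}dw .
$$
We denote the set of its pure states by $\mathcal P=\mathcal P(\beta,r,L)$.

A displacement by $m\in\mathbb R^2$ translates the Wigner function and adds $\langle m,e_\Phi\rangle$ to $Z$. It preserves both $\mathcal A$ and $\mathcal P$. Positive constants $c,C$ may change from line to line and never depend on $n$ or on the unknown state.

### 2.2. Smoothness implies localization

**Lemma 1.** *Every $\psi\in\mathcal P$ has a finite mean $m_\psi=(\langle\psi,\mathbf Q\psi\rangle,\langle\psi,\mathbf P\psi\rangle)$, and for all $\phi$,*
$$
\int p_\psi(x|\phi)\exp\bigl(2\beta|x-\langle m_\psi,e_\phi\rangle|^r\bigr)dx\le C.\tag{4}
$$
*Call $\psi$ centered if $|m_\psi|\le1$. A centered $\psi\in\mathcal P$ satisfies*
$$
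\sum_{N\ge j}|\langle h_N,\psi\rangle|^2\le Ce^{-cj^{r/2}}.\tag{5}
$$

*Proof.* By rotation it suffices to prove (4) for $\phi=0$. Apply Plancherel's formula in $u$ to (2) and use $|v|\le|w|$. This gives
$$
\iint|\psi(x)|^2|\psi(x')|^2e^{2\beta|x-x'|^r}dx\,dx'\le2\pi L .
$$
Hence some $x'$ makes the inner integral at most $2\pi L$. So all moments exist, and the mean is within $C$ of this $x'$. For $r<1$, (4) follows by subadditivity of $|x|^r$. For $r\ge1$ it follows from the display by Jensen's inequality in $x'$.

The phase average of $p_\psi$ is $\sum_N|\langle h_N,\psi\rangle|^2h_N^2$. Under the density $h_N^2$ we have $\mathbb EX^2=N+\frac12$ and $\mathbb EX^4\le3(N+\frac12)^2$. The Paley–Zygmund inequality gives $\mathbb P(X^2\ge N/2)\ge1/12$. So the sum in (5) is at most $12\,\mathbb P_\psi(X^2\ge j/2)$, and (4) applies. □

### 2.3. The smoothest pure state

The vacuum has $\|\rho_{h_0}\|^2_{\beta,r}=L_0$, where
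$$
L_0=\frac1{2\pi}\int_0^\infty t\,e^{2\beta t^r-t^2/2}\,dt .
$$
This is finite unless $r=2$ and $\beta\ge1/4$.

**Lemma 2.** *The class $\mathcal P$ is empty if $L<L_0$. If $L\ge L_0$, then*
$$
\limsup_{R\to\infty}\ \sup_{\psi\in\mathcal P}\ \frac1{4\pi^2}\int_{|w|>R}|\widetilde W_\psi(w)|^2e^{2\beta|w|^r}dw\le L-L_0 .\tag{6}
$$

*Proof.* Let $\psi\in\mathcal P$, which we may take centered. Put
$$\Psi(x,y)=\psi\Bigl(\frac{x+y}{\sqrt2}\Bigr)\psi\Bigl(\frac{x-y}{\sqrt2}\Bigr).$$
Let $\tau$ be the reduced state of $\Psi$ in the variable $y$, and let $\tau_N=\langle h_N,\tau h_N\rangle$. The change of variables preserves the total photon number. By (5), the distribution $(\tau_N)$ therefore has all moments.

In the formula
$$W_\tau(q,p)=\frac1{2\pi}\iint\Psi(x,q+y/2)\overline{\Psi(x,q-y/2)}e^{-ipy}dx\,dy,$$
take $(x\pm y/2)/\sqrt2$ as new variables. The integral factors, and
$$
W_\tau(q,p)=\pi^{-1}\bigl|\widetilde W_\psi(-\sqrt2p,\sqrt2q)\bigr|^2.\tag{7}
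$$
The rotational average of $W_\tau$ is $\sum_N\tau_NW_{h_N}$. For $a\ge0$ it follows that
$$
\frac1{2\pi}\int|\widetilde W_\psi(w)|^2\Bigl(\frac{|w|^2}2\Bigr)^adw=\sum_N\tau_N\mu_N(a),\qquad \mu_N(a)=\int W_{h_N}(z)|z|^{2a}dz .
$$
Termwise integration is allowed because $\int|W_{h_N}||z|^{2a}$ grows polynomially in $N$. Indeed, $W_{h_N}$ is an eigenfunction of a planar oscillator with eigenvalue $O(N)$.

The Laguerre generating function reads
$$
\sum_Nx^NW_{h_N}(z)=\frac1{\pi(1+x)}\exp\Bigl(-|z|^2\frac{1-x}{1+x}\Bigr),\qquad -1<x<1.\tag{8}
$$
It yields
$$
\sum_N\mu_N(a)x^N=\frac{\Gamma(a+1)}{1-x}\exp(2a\operatorname{artanh}x).
$$
The exponential has nonnegative Taylor coefficients, so $\mu_N(a)\ge\mu_0(a)$. Thus every radial moment of $|\widetilde W_\psi|^2$ is at least the corresponding moment for the vacuum.

Let $E_J$ be the Taylor polynomial of degree $J$ of the exponential. We have shown that
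$$\frac1{4\pi^2}\int|\widetilde W_\psi|^2E_J(2\beta|w|^r)\,dw\ge L_{0,J},$$
where the vacuum values $L_{0,J}$ increase to $L_0$. This proves the first claim.

The region $|w|>R$ contributes at most $L\sup_{t>R}E_J(2\beta t^r)e^{-2\beta t^r}=o(1)$ to this integral. Hence the region $|w|\le R$ contributes at least $L_{0,J}-o(1)$ to $\|\rho_\psi\|^2_{\beta,r}$. Letting $R\to\infty$ and then $J\to\infty$ proves (6). □

## 3. Statistical procedure and results

From now on $L_0<L<\infty$, and $T=T_n$ is defined by (1). For a fixed point $z\in\mathbb R^2$, set
$$
R_n=\inf_{\widehat W}\ \sup_{\psi\in\mathcal P}\ \mathbb E|\widehat W(z)-W_\psi(z)|^2 .
$$
By displacement invariance, $R_n$ does not depend on $z$.

*Estimation method.* From the first half of the sample, compute the least squares estimator $\widehat m$ in the regression of $Z$ on $e_\Phi$. From the second half, compute the empirical means of the functions
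$$
\exp\bigl(it(Z-\langle\widehat m,e_\Phi\rangle)-ij\Phi\bigr),\qquad t\in n^{-1}\mathbb Z,\quad|t|\le\log n,\quad j\in\mathbb Z,\quad|j|\le(\log n)^{3/r}.
$$
Call $\psi\in\mathcal P$ *compatible* if $|m_\psi-\widehat m|<1$ and each empirical mean differs from its expectation under $\psi$ by less than $n^{-1/2}\log n$. The expectations are taken with $\widehat m$ fixed.

Let $\widehat W_n(z)$ be the average of the supremum and the infimum of $W_\psi(z)$ over compatible states, or $0$ if there are none. Compatibility is an open condition in the separable space $\mathcal P$, so the estimator is measurable.

Put $\nu_n=n^{-1/2}(\log n)^{2+3/r}$. Let $\omega_n$ be the supremum of $\|\rho_{\psi_1}-\rho_{\psi_2}\|_2$ over centered $\psi_1,\psi_2\in\mathcal P$ such that
$$
|\widetilde W_{\psi_1}(w)-\widetilde W_{\psi_2}(w)|\le\nu_ne^{\gamma|w|^2}\qquad\text{for }|w|\le\log n.\tag{9}
$$

**Proposition 1.** *For $0<r\le2$ and all large $n$,*
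$$
\sup_{\psi\in\mathcal P}\mathbb E\|\widehat W_n-W_\psi\|_\infty^2\le\frac{\omega_n^2}{2\pi^2}+\frac Cn .
$$

**Theorem 1.** *Let $0<\eta<1$, $\beta>0$ and $L>L_0$.*

*(i) If $0<r<1$, then*
$$R_n=\frac4\pi(L-L_0)\,e^{-2\beta T^r}(1+o(1)).$$

*(ii) If $r=1$, then*
$$R_n=e^{-2\beta T}(\log n)^{-2\beta^2/\pi+o(1)}.$$

**Theorem 2.** *Let $0<\eta<1$, $\beta>0$ and $L>L_0$, with $\beta<1/4$ if $r=2$.*

*(i) If $1<r<2$, there are $c,C>0$ such that, for large $n$,*
$$
\exp\bigl(-2\beta T^r-C(\log n)^{r-1}\bigr)\le R_n\le\exp\bigl(-2\beta T^r-c(\log n)^{r-1}\bigr).
$$

*(ii) If $r=2$, there is $c>0$ such that, for large $n$,*
$$
c\,n^{-\beta/(\beta+\gamma\eta(1-4\beta))}\le R_n\le n^{-\beta/(\beta+\gamma)-c}.
$$

*(iii) For every $\theta<1$ there is $\beta_0=\beta_0(\theta,\eta)<1/4$ such that $R_n=O(n^{-\theta})$ whenever $r=2$ and $\beta_0<\beta<1/4$.*

The upper bounds come from Proposition 1, so both theorems also hold for the squared sup-norm loss. The logarithmic factor in Theorem 1(ii) is special to rank one.

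**Proposition 2.** *Let $r=1$ and $L>L_0$. For large $n$, the pointwise minimax risk over the states of rank at most two in $\mathcal A(\beta,1,L)$ is at least $c\,e^{-2\beta T}$.*

**Remarks on the rates.** Since $T^2\asymp\log n$, comparison with (1) gives the following gains.

| Smoothness | $\varphi_n^2/R_n$ |
|---|---|
| $0<r<1$ | $(1+o(1))\,T^{2-r}/\bigl(16\beta r(1-L_0/L)\bigr)$ |
| $r=1$ | $(\log n)^{1/2+2\beta^2/\pi+o(1)}$ |
| $1<r<2$ | between $e^{c(\log n)^{r-1}}$ and $e^{C(\log n)^{r-1}}$ |

The states simulated in [5] belong to $\mathcal P(\beta,2,L)$ for every $\beta<1/4$ and a suitable $L$. As $\beta\uparrow1/4$, the exponent $\beta/(\beta+\gamma)$ over all states tends to $\eta$. By Theorem 2(iii), the exponent over pure states tends to $1$, whatever the efficiency.

We do not determine the coefficient of $(\log n)^{r-1}$ in Theorem 2(i), or the exact exponent in Theorem 2(ii). The estimator uses $(\beta,r,L)$, and we make no claim about its computational cost.

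## 4. Proofs of upper bounds

### 4.1. Proof of Proposition 1

By (4), the regression errors $Z-\langle m_\psi,e_\Phi\rangle$ have bounded conditional variance. The normalized Gram matrix of the regression is at least $I/4$, except on an event of exponentially small probability. Chebyshev's inequality gives $\mathbb P(|\widehat m-m_\psi|\ge1)\le C/n$. By Hoeffding's inequality and a union bound, the true state is compatible with probability at least $1-C/n$.

Take two compatible states and displace both by $-\widehat m$, so that they are centered. Let $\chi$ be the difference of the Fourier transforms of their Wigner functions. Let $\chi_j(t)$ be the $j$th Fourier coefficient of $\phi\mapsto\chi(te_\phi)$ on $[0,2\pi]$.

For $t$ on the grid and $|j|\le(\log n)^{3/r}$, the conditions at $(t,j)$ and $(-t,j)$ give
$$|\chi_j(t)|\le2e^{\gamma t^2}n^{-1/2}\log n.$$
For a single state $\psi$, the $j$th coefficient involves only the $j$th diagonal of $\rho_\psi$ in the Hermite basis. Matrix entries of a unitary have modulus at most one. By (5) and the Cauchy–Schwarz inequality, the coefficient is therefore bounded by
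$$
\sum_N|\langle h_N,\psi\rangle\langle h_{N+|j|},\psi\rangle|\le Ce^{-c|j|^{r/2}} .
$$
So the remaining coefficients sum to $O(1/n)$. Also $\chi(te_\phi)$ is uniformly Lipschitz in $t$, by (4). Hence (9) holds for large $n$.

A difference $A$ of two pure states satisfies $\|A\|_1=\sqrt2\|A\|_2$. By (3), the compatible values of $W_\psi(z)$ lie in an interval of length $\sqrt2\,\omega_n/\pi$, for every $z$. When the true state is compatible, the error is at most half this length. Otherwise it is at most $2/\pi$. □

In the rest of this section, $\psi_1,\psi_2\in\mathcal P$ are centered and satisfy (9). We write
$$\chi=\widetilde W_{\psi_1}-\widetilde W_{\psi_2},\qquad d=\|\rho_{\psi_1}-\rho_{\psi_2}\|_2,$$
and bound $d$ uniformly. Note that $\nu_n=\exp(-\gamma T^2-\beta T^r+O(\log T))$. By (3), for every $R$,
$$
d^2\le\frac{R^2}2\sup_{|w|\le R}|\chi(w)|^2+8\pi Le^{-2\beta R^r}.\tag{10}
$$

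### 4.2. The case $r<1$

Take $R=T-1$, so that $R^r=T^r+o(1)$. By (9), the first term in (10) is at most $\exp(-2\beta T^r-4\gamma T+O(\log T))$. By (6), we may replace $L$ with $L-L_0+o(1)$ in the second term. Hence
$$\omega_n^2\le8\pi(L-L_0+o(1))e^{-2\beta T^r}.$$
Proposition 1 gives the upper bound in Theorem 1(i).

### 4.3. Continuation beyond the cutoff

**Lemma 3.** *Let $0<3H\le S$. Let $F$ be continuous and bounded by $M\ge1$ on the strip $|\operatorname{Im}t|\le H$, and holomorphic inside it. Suppose that $|F(t)|\le e^{\gamma(t^2-S^2)}$ on $[0,S]$. Then, for $\ell\ge0$ and $0\le t\le S+\ell$,*
$$
\log|F(t)|\le\log M-\tfrac13e^{-\pi}\gamma SH\,e^{-\pi\ell/(2H)} .
$$

*Proof.* The function $v=\log|F/M|$ is subharmonic and nonpositive. With $K=\gamma SH$, we have $v\le-K$ on $[0,S-H]$, which settles these values of $t$.

Put $t_0=S-2H$. On the rectangle $|x-t_0|\le H$, $0\le y\le H$, the maximum principle gives
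$$
v(x+iy)\le-K\cos\frac{\pi(x-t_0)}{2H}\cdot\frac{\sinh(\pi(H-y)/(2H))}{\sinh(\pi/2)} .
$$
The same argument works below the real axis. Since $\sinh s\ge\sin s$ for $s\ge0$ and $\sinh(\pi/2)<3$,
$$v(t_0+iy)\le-\frac K3\cos\frac{\pi y}{2H},\qquad |y|\le H.$$
The Phragmén–Lindelöf principle in the half-strip $x\ge t_0$ now gives
$$v(x+iy)\le-\frac K3e^{-\pi(x-t_0)/(2H)}\cos\frac{\pi y}{2H}.$$
Take $y=0$. □

We apply the lemma to $F(t)=\chi(te_\phi)/d$, for each $\phi\in[0,2\pi]$. Purity gives a bound $M$ that does not depend on $d$, as follows.

Choose the phases of the vectors so that $\langle\psi_1,\psi_2\rangle\ge0$. Then $\|\psi_1-\psi_2\|\le d$. By the Cauchy–Schwarz inequality,
$$
\int|p_{\psi_1}(x|\phi)-p_{\psi_2}(x|\phi)|e^{H|x|}dx\le d\sum_{i=1}^2\Bigl(\int p_{\psi_i}(x|\phi)e^{2H|x|}dx\Bigr)^{1/2}.
$$
Write $r'=r/(r-1)$. By (4) we may take
$$
M=C\quad\text{if }r=1\text{ and }H=\beta,\qquad\qquad \log M=C(1+H^{r'})\quad\text{if }r>1.\tag{11}
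$$
By (9), the hypothesis on $[0,S]$ holds whenever $S\le T$ and $\nu_n\le d\,e^{-\gamma S^2}$.

*Upper bound in Theorem 1(ii).* We may assume $d\ge e^{-2\beta T}$. Then $S=T-\beta/\gamma$ is admissible for large $n$. Take
$$H=\beta,\qquad \ell=\frac{2\beta}\pi\log\frac T{\log^2T},\qquad R=S+\ell.$$
Lemma 3 gives $|\chi|\le Cd\,e^{-c\log^2T}\le d/R$ on the disc of radius $R$. The first term in (10) is then at most $d^2/2$. Hence
$$
d^2\le16\pi Le^{-2\beta R}\le Ce^{-2\beta T}\Bigl(\frac{\log^2T}T\Bigr)^{4\beta^2/\pi},
$$
which is the required bound because $T^2\asymp\log n$.

*Upper bounds in Theorem 2(i) and (ii).* Take $H=c_1T^{r-1}$ with $c_1\le1/4$, and put $S=T-H/2$ and $\ell=H$.

If $d<\exp(-\beta T^r-\gamma TH/4)$, then $d^2\le\exp(-2\beta T^r-cT^{2r-2})$, since $2r-2\le r$.

Otherwise $S$ is admissible, because $T^2-S^2\ge TH/2$. Lemma 3 and (11) give, on the disc of radius $R=T+H/2$,
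$$
\log|\chi/d|\le C+Cc_1^{r'}T^r-c\,c_1T^r,
$$
where $c$ and $C$ do not depend on $c_1$. Fix $c_1$ small. For large $n$ the right side is below $-\log R$, so (10) gives
$$d^2\le16\pi Le^{-2\beta R^r}\le\exp(-2\beta T^r-cT^{2r-2}).$$
It remains to note that $T^{2r-2}\asymp(\log n)^{r-1}$, and that $e^{-2\beta T^2}=n^{-\beta/(\beta+\gamma)}$ when $r=2$.

### 4.4. The limit $\beta\uparrow1/4$

**Lemma 4.** *Let $0<\delta<1/4$. If $\beta<1/4$ is close enough to $1/4$, then for every $L$ there is $C$ such that*
$$|e^{t^2/4}\widetilde W_\psi(te_\phi)|\le Ce^{2\delta|t|^2}$$
*for all $t\in\mathbb C$, all $\phi$ and all centered $\psi\in\mathcal P(\beta,2,L)$.*

*Proof.* Put $s=(1+4\beta)/(1-4\beta)$. By (7) and (8), for $0<x<1$,
$$
\sum_N\tau_Nx^N=\frac1{\pi(1+x)}\int|\widetilde W_\psi(w)|^2\exp\Bigl(\frac{|w|^2}2\,\frac{x-1}{x+1}\Bigr)dw .
$$
The right side is analytic near every point of $(0,s)$. A power series with nonnegative coefficients is singular at its radius of convergence. So the identity extends to $(0,s)$, and $\sum_N\tau_Ns^N\le2\pi L$.

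Let $F(\zeta)=\sum_N\langle h_N,\psi\rangle\zeta^N/\sqrt{N!}$ be the Bargmann function of $\psi$. The Bargmann function of $\Psi$ at $(0,\sqrt2\zeta)$ is $F(\zeta)F(-\zeta)$. The Cauchy–Schwarz inequality gives
$$
|F(\zeta)|\le e^{|\zeta|^2/2},\qquad|F(\zeta)F(-\zeta)|\le\sqrt{2\pi L}\,e^{|\zeta|^2/s}.
$$
By (5), the probability density $|F|^2e^{-|\zeta|^2}/\pi$ has bounded second moment. Hence $|F|\ge1/C$ at some point of modulus at most $C$.

We claim that $|F(\zeta)|\le Ce^{\delta|\zeta|^2}$ uniformly over the centered states of the class, once $s$ is large. Suppose not. Then there are classes with $s_j\to\infty$, functions $F_j$ and points $\zeta_j$ with $|F_j(\zeta_j)|\ge e^{\delta|\zeta_j|^2}$. We can take $|\zeta_j|$ arbitrarily large compared with the constants of the $j$th class.

Consider the subharmonic functions $v_j(z)=|\zeta_j|^{-2}\log|F_j(\zeta_jz)|$. They are locally bounded above and do not tend to $-\infty$ locally uniformly. By [10, Theorem 4.1.9], a subsequence converges in $\mathbb L^1_{\rm loc}$ to a subharmonic $v$, with $\limsup_j\sup_Kv_j\le\sup_Kv$ on compact sets $K$. Thus
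$$
v(z)\le|z|^2/2,\qquad v(z)+v(-z)\le0,\qquad v(0)\ge0,\qquad v(1)\ge\delta .
$$
By the maximum principle, $v(z)+v(-z)\equiv0$. So $v$ is odd and harmonic, and its growth makes it linear. The bound $v\le|z|^2/2$ then forces $v=0$. This contradicts $v(1)\ge\delta$ and proves the claim.

Normal ordering of $e^{it(\mathbf Q\cos\phi+\mathbf P\sin\phi)}$ writes $e^{t^2/4}\widetilde W_\psi(te_\phi)$ as the Bargmann inner product of two translates $F(\cdot+\lambda)$, each with $|\lambda|^2=|t|^2/2$. By the claim, each translate has norm at most $Ce^{2\delta|\lambda|^2}$. □

*Proof of Theorem 2(iii).* Let $g(t)=e^{t^2/4}\chi(te_\phi)$. Fix $0<a<1$ and $\varrho>4/a$, and substitute $t=\frac a2\sqrt{\log n}\,(\zeta+\zeta^{-1})$. By (9) and Lemma 4,
$$
|g|\le\nu_n\,n^{(\gamma+1/4)a^2}\quad\text{on }|\zeta|=1,\qquad\quad |g|\le Cn^{2\delta a^2\varrho^2}\quad\text{on }|\zeta|=\varrho .
$$
Real $t$ with $|t|\le2\sqrt{\log n}$ correspond to $1\le|\zeta|\le4/a$. There the three circles theorem gives the second bound a weight of at most $\log(4/a)/\log\varrho$.

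Choose $a$ small, then $\varrho$ large, then $\delta$ small. For these $t$ we obtain $|g(t)|^2\le Cn^{-(1+\theta)/2}$. Now use (10) with $R=2\sqrt{\log n}$ and $\beta\ge1/8$. □

## 5. Proof of lower bounds

We construct two states $\rho_\pm$ in the class whose Wigner functions differ by $2\Delta_n$ at some point. A displacement moves that point to $z$.

Let $\mathsf H^2=\int(\sqrt{p_+}-\sqrt{p_-})^2$, where $p_\pm$ are the densities of one observation. The total variation distance between the laws of the two samples is at most $\sqrt n\,\mathsf H$. The usual two-point argument therefore bounds the minimax risk below by
$$
\Delta_n^2\,(1-\sqrt n\,\mathsf H).\tag{12}
$$
Sections 5.1–5.4 treat $0<r<2$. We put $\bar r=\max(r,1)$.

### 5.1. Construction of the wave packets

**Lemma 5.** *Let $B>0$. For all small $\delta>0$ there is a function $\alpha_{B,\delta}(x)=\int e^{isx}A(s)\,ds$ with the following properties.*

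*(a) As $\delta\to0$, $\alpha_{B,\delta}\to h_0$ pointwise. Moreover, with $C$ independent of $\delta$,*
$$|\alpha_{B,\delta}(x+iy)|\le Ce^{y^2/2-B|x|^{\bar r}}.$$

*(b) Put $M(\lambda)=1+\int|A(s)|e^{\lambda|s|+s^2/(2\gamma)}ds$. For fixed $\delta$, as $\lambda\to\infty$,*
$$
\log M(\lambda)\le\Bigl(\frac{2B}\pi+o(1)\Bigr)\lambda\log\lambda\quad\text{if }r\le1,\qquad\log M(\lambda)=O(\lambda^r)\quad\text{if }r>1 .
$$

*Proof.* We have $h_0(x)=c_*\int e^{isx-s^2/2}ds$ with $c_*=\pi^{-1/4}(2\pi)^{-1/2}$.

For $r\le1$, take
$$
A(s)=c_*\exp\Bigl(-\frac{s^2}2-\delta\cosh\frac{\pi s}{2B}\Bigr).
$$
The hyperbolic cosine has nonnegative real part for $|\operatorname{Im}s|\le B$. Moving the contour to $\operatorname{Im}s=B\operatorname{sign}x$ proves the bound in (a), and dominated convergence proves the limit.

For (b), split the integral at $|s|=k\log\lambda$ with any $k>2B/\pi$. The inner part is at most $\exp((k+o(1))\lambda\log\lambda)$. In the outer part the hyperbolic cosine dominates the exponent, and that part is bounded.

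For $1<r<2$, the Gelfand–Shilov space $S_{1/r}^{1/r'}$ is nontrivial [7, Chapter IV, §8]. In particular there is a nonzero function $e$ with
$$|e(x)|\le Ce^{-c|x|^r},\qquad |\widehat e(s)|\le Ce^{-c|s|^{r'}},\qquad\text{where }\widehat e(s)=\int e^{-isx}e(x)\,dx.$$
After modulation and multiplication by a constant, we may assume $\int e=1$. Take
$$\alpha_{B,\delta}(x)=\int h_0(x-\delta t)e(t)\,dt,\qquad\text{so that}\quad A(s)=c_*e^{-s^2/2}\,\widehat e(\delta s).$$
Part (a) follows from $|x|^r\le2|x-\delta t|^r+2\delta^r|t|^r$, once $2B\delta^r\le c/2$. Part (b) follows from $r'>2$ and Young's inequality. □

### 5.2. The two hypotheses

We choose decay rates $B,B_1$, a momentum $D$ and an amplitude $\varepsilon$ as follows.

| | Decay rates | $D$ | $\varepsilon$ |
|---|---|---|---|
| $r<1$ | $B=B_1=1$ | $T+\frac2\pi(B+2B_1)\log T$ | $\sqrt{\pi(L_1-L_0)}\,e^{-\beta D^r}$ |
| $r=1$ | $B=\beta+B_1$ | $T+\frac2\pi(B+2B_1)\log T$ | $c_2e^{-\beta D}$ |
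| $1<r<2$ | $B=B_1=8\beta$ | $T+C_1T^{r-1}$ | $e^{-\beta D^r-C_2D^{2r-2}}$ |

In the first row $L_1\in(L_0,L)$ is arbitrary. In the second row $B_1>0$ is arbitrary. The constant $c_2$ will be small and $C_1,C_2$ large. We fix a small $\delta$ before choosing them, and write $\alpha=\alpha_{B,\delta}$ and $\alpha_1=\alpha_{B_1,\delta}$.

Put $\sigma^2=D^{2-\bar r}/\beta$ and $\kappa=e^{-C_0D^{\bar r}}$. We have $\sup_x(B|x|^{\bar r}-x^2/(2\sigma^2))=O(D^{\bar r})$. So we can fix $C_0$ such that $\kappa e^{-x^2/(2\sigma^2)}\le e^{-B|x|^{\bar r}}$ for all $x$.

For a complex number $\zeta=\zeta_n$ with $|\zeta|\le1$, define
$$
a(x)=(\alpha(x)+\kappa\zeta)e^{-x^2/(2\sigma^2)},\qquad b(x)=\alpha_1(x)e^{-x^2/(2\sigma^2)},\qquad b_D(x)=e^{iDx}b(x).
$$
The hypotheses are the pure states
$$
\psi_\pm=f_\pm/\|f_\pm\|,\qquad f_\pm=a\pm\varepsilon b_D .
$$

The densities of a pure state can be very small in places, and the sign could be easy to detect there. In [5] a mixed background state with heavy tails prevents this. Here the term $\kappa\zeta$ does so, with $\zeta$ chosen by averaging.

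### 5.3. Closeness of the likelihoods

Let $p[f,g](y|\phi)$ be the function of $y$ with Fourier transform $\widetilde W_{f,g}(te_\phi)e^{-\gamma t^2}$. At each $(y,\phi)$ this is a positive semidefinite sesquilinear form. For a unit vector $\psi$, $p[\psi,\psi]$ is the conditional density of $Z$.

Let $G_s(x)=e^{isx-x^2/(2\sigma^2)}$. By (2),
$$
\widetilde W_{G_s,G_t}(u,v)=\sigma\sqrt\pi\,\exp\Bigl(\frac{i(s+t)v}2-\frac{v^2}{4\sigma^2}-\frac{\sigma^2(u+s-t)^2}4\Bigr).\tag{13}
$$
Put
$$V=\sigma^2\cos^2\phi+\sigma^{-2}\sin^2\phi+4\gamma,\qquad N_\phi(y)=(\pi V)^{-1/2}e^{-y^2/V}.$$
Completing the square gives
$$
|p[G_s,G_t](y|\phi)|=\sigma\sqrt\pi\,\exp\Bigl(-\frac{(t-s)^2(\sin^2\phi+4\gamma\sigma^2)}{4V}\Bigr)N_\phi\Bigl(y-\frac{s+t}2\sin\phi\Bigr).
$$
Write $\|f\|_\phi^2=\int|f|^2/N_\phi$. Since $\|N_\phi(\cdot-m)\|_\phi=e^{m^2/V}$, we obtain the exact formula
$$
\|p[G_s,G_t]\|_\phi=\sigma\sqrt\pi\,\exp\Bigl(\frac{st\sin^2\phi-\gamma\sigma^2(t-s)^2}V\Bigr).\tag{14}
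$$

**Lemma 6.** *If $C_1$ is large enough, $\zeta_n$ can be chosen so that $n\mathsf H^2\to0$.*

*Proof.* We have $st\sin^2\phi\le(t-s)^2+2s^2$. For large $n$ we also have $\gamma\sigma^2\ge1$ and $4\gamma\le V\le\sigma^2+4\gamma$. So the exponent in (14) is at most
$$
-\gamma_1(t-s)^2+\frac{s^2}{2\gamma},\qquad\text{where}\quad\gamma_1=\frac{\gamma\sigma^2-1}{\sigma^2+4\gamma}=\gamma-O(D^{\bar r-2}).
$$

Let $A,M$ and $A_1,M_1$ be the functions of Lemma 5 for $\alpha$ and $\alpha_1$. Then
$$a=\int A(s)G_s\,ds+\kappa\zeta G_0,\qquad b_D=\int A_1(s')G_{D+s'}\,ds'.$$
Expand $p[a,b_D]$ accordingly, take absolute values inside the integrals, and replace $|\kappa\zeta|$ by $1$. This gives a majorant $u(y|\phi)\ge|p[a,b_D]|$ that does not depend on $\zeta$.

Minkowski's inequality and $(D+s'-s)^2\ge D^2-2D(|s|+|s'|)$ give
$$
\|u\|_\phi\le\sigma\sqrt\pi\,e^{-\gamma_1D^2}M(2\gamma D)M_1(2\gamma D).
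$$
Hence $E=\kappa^{-2}\sup_\phi\|u\|_\phi^2$ satisfies
$$
\log E\le-2\gamma D^2+O(D^{\bar r})+2\log M(2\gamma D)+2\log M_1(2\gamma D).
$$
For $r\le1$, Lemma 5(b) and the choice of $D$ give
$$\log E\le-2\gamma T^2-(8\gamma B_1/\pi+o(1))\,T\log T.$$
For $r>1$ they give $\log E\le-2\gamma T^2-(4\gamma C_1-C)T^r$, with $C$ independent of $C_1$. By (1), in both cases
$$E\le\frac1{n\log^2n}\quad\text{for large }n.$$
In particular $\int u\,dy\le\|u\|_\phi\le1$.

Let $q_\pm=p[f_\pm,f_\pm]$. Since $\varepsilon\le1$, we have $|q_+-q_-|\le4u$ and $q_++q_-\ge2p[a,a]$.

As a function of $\zeta$, $p[a,a]$ is a nonnegative Hermitian quadratic polynomial. Its leading coefficient is $\kappa^2p[G_0,G_0]\ge\kappa^2N_\phi$. Therefore $p[a,a]\ge\kappa^2N_\phi|\zeta-\zeta_0|^2$ for some $\zeta_0=\zeta_0(y,\phi)$. With $\lambda=1/\log n$,
$$
(\sqrt{q_+}-\sqrt{q_-})^2\le\min\Bigl(4u,\frac{8u^2}{p[a,a]}\Bigr)\le8u^\lambda\Bigl(\frac{u^2}{\kappa^2N_\phi|\zeta-\zeta_0|^2}\Bigr)^{1-\lambda}.
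$$
The average of $|\zeta-\zeta_0|^{-2+2\lambda}$ over the unit disc is at most $1/\lambda$, whatever $\zeta_0$ is. Average over $\zeta$ and apply Hölder's inequality in $y$. It follows that, for some $\zeta$,
$$
\frac1\pi\int_0^\pi\!\!\int(\sqrt{q_+}-\sqrt{q_-})^2dy\,d\phi\le8(\log n)E^{1-\lambda}\le\frac C{n\log n}.
$$
Normalizing $q_\pm$ multiplies this bound by at most $4/\|f_+\|^2$. By dominated convergence $\|f_+\|\to\|\alpha\|$, which is positive for small $\delta$. □

### 5.4. Membership in the class and separation

For large $n$, Lemma 5(a) and the choice of $\kappa$ give
$$
|a(x+iy)|\le Ce^{y^2-B|x|^{\bar r}},\qquad|b(x+iy)|\le Ce^{y^2-B_1|x|^{\bar r}-x^2/(2\sigma^2)} .
$$
Moving the contour in (2) to $\operatorname{Im}x=u/4$ gives
$$
|\widetilde W_{b,a}(u,v)|\le Ce^{-u^2/8}\int e^{-B_1|x|^{\bar r}-x^2/(2\sigma^2)-B|x-v|^{\bar r}}dx,\tag{15}
$$
and the analogous bounds for $\widetilde W_{a,a}$ and $\widetilde W_{b,b}$. In particular,
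$$
|\widetilde W_{a,a}(u,v)|\le
\begin{cases}Ce^{-u^2/8}(1+|v|)e^{-B|v|},&r\le1,\\[2pt] Ce^{-u^2/8-2\beta|v|^r},&r>1.\end{cases}\tag{16}
$$
When $r\ne1$, (16) also holds for $\widetilde W_{b,a}$ and $\widetilde W_{b,b}$. The constants do not depend on $n$ or $\delta$.

Let $n\to\infty$ and then $\delta\to0$. By dominated convergence,
$$
\bigl\||a\rangle\langle a|\bigr\|_{\beta,r}^2\to L_0,\qquad\|f_\pm\|\to1,\qquad W_{b,a}(0,0)\to\frac1\pi.\tag{17}
$$

*Separation.* By (2), $W_{b_D,a}(0,D/2)=W_{b,a}(0,0)$. By (15), $\langle a,b_D\rangle\to0$, so $\|f_+\|^2-\|f_-\|^2=o(\varepsilon)$. At the point $(0,D/2)$ we therefore have, in the same iterated limit,
$$
\Delta_n/\varepsilon\to2/\pi.\tag{18}
$$

*Membership.* Expand $|f_\pm\rangle\langle f_\pm|$ into four terms. The first is controlled by (17).

The term $\varepsilon^2|b_D\rangle\langle b_D|$ has norm $\varepsilon^2\||b\rangle\langle b|\|_{\beta,r}$. If $r\neq1$ this is $O(\varepsilon^2)$. If $r=1$, the bound on $\widetilde W_{b,b}$ contains the factor $e^{-v^2/(4\sigma^2)}$, so the norm is $O(\varepsilon^2e^{\beta^2\sigma^2})=O(e^{-\beta D})$. In all cases it tends to zero.

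Each of the two cross terms has squared norm $\varepsilon^2I_D$, where
$$
I_D=\frac1{4\pi^2}\iint|\widetilde W_{b,a}(u,v)|^2\exp\bigl(2\beta|(u-D,v)|^r\bigr)du\,dv .
$$

*Lower bound in Theorem 1(i).* The difference $|(u-D,v)|^r-D^r$ tends to zero pointwise and is at most $|(u,v)|^r$. By (16), (3) and dominated convergence,
$$e^{-2\beta D^r}I_D\to\frac{\|\alpha\|^4}{2\pi}.$$
The weighted Fourier transforms of the first term and of the two cross terms concentrate near $(0,0)$ and $(\mp D,0)$. So these three terms are asymptotically orthogonal. In the iterated limit,
$$\|\rho_{\psi_\pm}\|_{\beta,r}^2\to L_0+(L_1-L_0)<L.$$
Hence $\psi_\pm\in\mathcal P$ for small $\delta$ and large $n$. Since $D^r-T^r\to0$, Lemma 6, (12) and (18) give
$$\liminf_n e^{2\beta T^r}R_n\ge\frac4\pi(L_1-L_0).$$
Let $L_1\uparrow L$.

*Lower bound in Theorem 1(ii).* For every $x$,
$$
|(u-D,v)|\le D+|u|+|x-v|+\frac{x^2}{2D},\qquad\text{and}\qquad\frac{\beta x^2}{2D}=\frac{x^2}{2\sigma^2}.
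$$
Inserting this in (15) and using $B-\beta=B_1$ gives
$$
|\widetilde W_{b,a}(u,v)|\,e^{\beta|(u-D,v)|}\le Ce^{\beta D}e^{\beta|u|-u^2/8}\int e^{-B_1|x|-B_1|x-v|}dx .
$$
Hence $I_D\le Ce^{2\beta D}$. By (17) and the triangle inequality, $\psi_\pm\in\mathcal P$ if $\delta$ and $c_2$ are small. Lemma 6, (12) and (18) give
$$
R_n\ge c\,e^{-2\beta D}=c\,e^{-2\beta T}\,T^{-4\beta(\beta+3B_1)/\pi}.
$$
Since $B_1>0$ is arbitrary, this proves the claim.

*Lower bound in Theorem 2(i).* We have
$$|(u-D,v)|^r\le D^r+rD^{r-1}|u|+|u|^r+|v|^r.$$
With (16) this gives $I_D\le\exp(2\beta D^r+CD^{2r-2})$. If $C_2$ is large, then $\varepsilon^2I_D\to0$ and $\psi_\pm\in\mathcal P$. Hence $R_n\ge c\,\varepsilon^2$. The claim follows because $D^r=T^r+O(T^{2r-2})$. □

### 5.5. Two Gaussian constructions

*Lower bound in Theorem 2(ii).* Take $a=b=h_0$ and $f_\pm=a\pm\varepsilon b_D$. This corresponds to $\sigma=1$ and $V=1+4\gamma=1/\eta$.

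Now $p[a,a]=N_\phi$, so (14) gives $\mathsf H^2\le C\varepsilon^2e^{-2\gamma\eta D^2}$. A Gaussian integral gives $I_D=L_0\exp(2\beta D^2/(1-4\beta))$. Choose
$$
\varepsilon=c_2\exp\Bigl(-\frac{\beta D^2}{1-4\beta}\Bigr),\qquad 2D^2\Bigl(\frac\beta{1-4\beta}+\gamma\eta\Bigr)=\log n .
$$
For small $c_2$, both states belong to $\mathcal P$ and $n\mathsf H^2\le1/4$. As before, $\Delta_n\sim2\varepsilon/\pi$. Now (12) gives the result. □

*Proof of Proposition 2.* Take $D=T+C_1$, $\sigma^2=D/(4\beta)$, $\varepsilon=c_2e^{-\beta D}$ and $g_s=G_s/\|G_s\|$. Let $\rho_\pm$ be the states proportional to
$$
|h_0\rangle\langle h_0|+\varepsilon\,|g_0\pm g_D\rangle\langle g_0\pm g_D| .
$$
Use (13) and the inequality $|(u-D,v)|\le D+|u|+v^2/(2D)$. They show that each operator $|g_s\rangle\langle g_t|$ with $s,t\in\{0,D\}$ has norm $O(e^{\beta D})$ in $\|\cdot\|_{\beta,1}$. So $\rho_\pm\in\mathcal A(\beta,1,L)$ for small $c_2$.

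The unnormalized densities differ by $4\varepsilon\operatorname{Re}p[g_0,g_D]$, and their sum is at least $2\varepsilon N_\phi$. By (14),
$$\mathsf H^2\le C\exp\Bigl(-\frac{2\gamma\sigma^2D^2}{\sigma^2+4\gamma}\Bigr)\le Ce^{-2\gamma D^2+CD}.$$
This is $o(1/n)$ if $C_1$ is large. At the point $(0,D/2)$ we have $\Delta_n\sim2\varepsilon/\pi$, and (12) completes the proof. □
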